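# Exact Convergence Rates of Evolution Strategies with Line Search on Ill-Conditioned Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the convergence rate of the $(\mu/\mu,\lambda)$-ES with perfect half-line search on smooth strongly convex functions, in the limit of large population and small step-size. The rate is an explicit one-dimensional integral involving all eigenvalues of the Hessian at the optimum. In dimension two, with vanishing step-size, we find the rate for every population size. It has the order of the inverse *square root* of the condition number.

The limit algorithm is steepest descent, whose rate depends on the starting point. We show that sampling noise and ranking bias, however small, remove this dependence, and we identify the rate they select. Noise alone selects the Chebyshev rate in dimension two and the worst-case rate of steepest descent in large dimension. With standard weights, the bias favors the fastest stable zigzag of steepest descent. The attainable rate is then bounded below independently of the largest eigenvalue.

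**KEYWORDS:** Evolution Strategy, line search, convergence rate, steepest descent, condition number

## 1 INTRODUCTION

Evolution Strategies (ES) minimize a function $f:\mathbb R^n\to\mathbb R$ by ranking and recombining random samples. Given a mean $X_t$ and a step-size $\sigma_t$, the $(\mu/\mu,\lambda)$-ES draws independent standard Gaussian vectors $U^1,\dots,U^\lambda$ and finds the permutation $\varphi$ that sorts the values $f(X_t+\sigma_tU^i)$ increasingly. With *perfect line search*, it then sets

$$S=\sum_{i=1}^{\mu}w_iU^{\varphi(i)},\qquad X_{t+1}=\arg\min\{f(x):x\in X_t+\mathbb R_+S\}.\tag{1}$$

Gissler, Auger and Hansen [9] analyzed this algorithm on the sphere function, with the optimum at zero and $\sigma_t=\alpha\|X_t\|$. We keep their step-size rule. We also allow $\alpha=0$, which means ranking by $\langle\nabla f(X_t),U^i\rangle$. Our object is the convergence rate per iteration,

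$$\mathrm{CR}=-\lim_{t\to\infty}\frac1t\ln\|X_t\|.\tag{2}$$

The simulations in [9] show moderate gains from the line search and a reduced dependence on $\alpha$. We ask how fast the algorithm is on ill-conditioned functions.

Several kinds of results are available beyond the sphere. For ES with recombination on quadratics, there are estimates of the one-step gain [2] and approximations of the dynamics in large dimension [3]. Linear convergence has been established with a rate defined through an unknown invariant measure [8, 14]. Bounds on the rate are known for the $(1+1)$-ES [11], for line search along uniformly random directions [13], and for line search along inexact gradients [7]. High-dimensional limits of stochastic gradient descent with an idealized line search are studied in [5].

As $\lambda\to\infty$ and $\alpha\to0$, Eq. (1) becomes steepest descent. Let the Hessian $H$ have eigenvalues $a=h_1\le\dots\le h_n=b$, with $K=b/a>1$. Akaike [1] proved that steepest descent on a quadratic approaches a zigzag between the two extreme eigenspaces. The angle between the gradient and the eigenspace of $a$ alternates between some $\psi$ and $\pi/2-\psi$, and the rate is

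$$\gamma(\psi)=\frac12\ln\Big(1+\frac{ab}{D(\psi)}\Big),\qquad D(\psi)=(b-a)^2\sin^2\psi\cos^2\psi .\tag{3}$$

Put $c_j=(h_j-a)(b-h_j)$ and $c_*=\max_jc_j$. The zigzag is stable for $\psi$ in the interval $I=\{\psi\in(0,\pi/2):2D(\psi)>c_*\}$ and unstable outside its closure [12]. The resulting essential range of rates is determined in [15]. Which $\psi$ occurs depends on the starting point, and its distribution for random starts is examined numerically in [12].

We prove that the ES selects an explicit distribution of zigzags. For $n\ge3$, $\lambda\to\infty$ and $\alpha\lambda$ convergent, the stationary law of $\psi$ tends to the probability density on $I$

$$\rho_\zeta(\psi)\ \propto\ e^{\zeta V(\psi)}\prod_{j=2}^{n-1}F_j(\psi),\qquad F_j=\Big(1-\frac{c_j}{2D}\Big)^{h_j^2/(2c_j)},\tag{4}$$

and $\mathrm{CR}\to\int\gamma\rho_\zeta$ (Theorem 4.2). Here $F_j=e^{-h_j^2/(4D)}$ when $c_j=0$, the parameter $\zeta$ is proportional to $\lim\alpha\lambda$, and

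$$V(\psi)=\frac{(b^2\cos^2\psi+a^2\sin^2\psi)^{3/2}+(a^2\cos^2\psi+b^2\sin^2\psi)^{3/2}}{3ab(a+b)}.\tag{5}$$

The idea that small noise induces a slow diffusion along a manifold of attracting states is classical [10]. Here the manifold loses stability at the ends of $I$, and the iteration is singular at eigenvectors. We therefore work directly with the invariant measure.

Section 2 proves that the rate exists, computes it in dimension two, and expands the mean shift. Section 3 locates the invariant measure. Section 4 proves the main theorem and its consequences, which Section 5 discusses.

**Notations.** We assume $n\ge2$. The weights sum to one and satisfy $w_i\propto W(i/(\lambda+1))$, where $W$ is non-increasing and non-constant on $(0,1)$, with $0\le W(x)\le C(1-\ln x)$. The number of positive weights is $\mu$. The *standard weights*, used in [9], have $W(x)=\max(0,-\ln 2x)$. We set $\mu_{\rm w}=1/\sum w_i^2$, which is of order $\lambda$.

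We write $\|x\|_H^2=\langle x,Hx\rangle$, and $\Pi_h$ for the projector on the eigenspace of $h$. For a unit vector $u$, we put $P_u=I_n-uu^\top$ and $p_h=\|\Pi_hu\|$. A prime on a state variable denotes its next value. Positive constants $c,C$ may change from line to line and do not depend on $\lambda$ or the state. We write $x\asymp y$ for $cy\le x\le Cy$.

## 2 LINEAR CONVERGENCE OF THE $(\mu/\mu,\lambda)$-ES WITH PERFECT LINE SEARCH

Define the direction $u_t=HX_t/\|HX_t\|$ and the log-progress $\ell_t=\ln(\|X_t\|_H/\|X_{t+1}\|_H)$. On the quadratic $\frac12\|x\|_H^2$, the sequence $(u_t)$ is a Markov chain. We identify $u$ with $-u$. We decompose the mean shift as $S=-A(u+e)$ with $e\perp u$, and call $e$ the *direction error*.

**Lemma 2.1.** *On the quadratic, the mean does not move if $A\le0$. If $A>0$, put $d=u+e$ and $\beta=\|d\|_H^2$. Then*

$$u'=\frac v{\|v\|},\quad v=\beta u-Hd,\quad \langle v,d\rangle=0,\quad \ell=-\frac12\ln\Big(1-\frac1{\beta\langle u,H^{-1}u\rangle}\Big).\tag{6}$$

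*Proof.* Rescale the mean to $H^{-1}u$. Since $\langle u,d\rangle=1$, the new mean is $H^{-1}u-d/\beta$. Its gradient is $v/\beta$, and the formulas follow. □

With $r=\langle u,Hu\rangle$ and $D(u)=\|(H-r)u\|^2$, we can also write

$$v=(r-H)u-He+(\beta-r)u,\qquad|\beta-r|\le2\sqrt{D(u)}\,\|e\|+b\|e\|^2.\tag{7}$$

The next theorem reduces smooth functions to their quadratic model. A reduction of this kind for a step-size adaptive ES appears in [8].

**Theorem 2.2.** *The chain $(u_t)$ on the quadratic has a unique invariant probability measure $\nu_\lambda$, and*

$$\sup_u\mathbb E[\ell^2\mid u]\le C(1+\ln\lambda!)^2.\tag{8}$$

*Let $f$ be $C^2$ and strongly convex, with minimizer $0$ and $\nabla^2f(0)=H$. From every $X_0\ne0$, the limit in Eq. (2) exists almost surely and equals $\mathbb E_{\nu_\lambda}[\ell]$, computed on the quadratic.*

*Proof.* Near any non-critical point $s$ of the ranking function, samples can be placed in strict order with weighted mean $s$. Hence $S$ has an almost everywhere positive density. On the quadratic, the $H$-orthogonal projection of $X_t$ on almost any line through $0$ results from exactly one search direction, and this correspondence is a diffeomorphism. So every invariant measure charges every set of positive surface measure. Two such measures cannot be mutually singular, which gives uniqueness.

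Summing over permutations shows that the direction of $S$ has density at most $\lambda!$ with respect to the uniform law. Thus $\|X_{t+1}\|\le\varepsilon\|X_t\|$ has conditional probability at most $C\lambda!\,\varepsilon$. Monotonicity of $f(X_t)$ gives $\|X_{t+1}\|\le C\|X_t\|$. This proves Eq. (8), and the same bound for $f$.

With probability bounded below, all samples lie in a narrow cone around $-\nabla f(X_t)$. Then $f-f(0)$ decreases by a fixed fraction, so $X_t\to0$ almost surely.

As $\tau\to0$, the function $(f(\tau y)-f(0))/\tau^2$ converges to $\frac12\|y\|_H^2$ locally in $C^1$. Ties have probability zero and the minimizer on a half-line is unique. Hence, for almost every sample, $(u',\ell)$ converges to its value on the quadratic when the mean tends to $0$ and its direction converges. The same argument shows that the quadratic chain is Feller, so it has an invariant measure.

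By Eq. (8), conditional expectations of $\ell_t$ and of continuous functions of $u_{t+1}$ differ by $o(1)$ from their quadratic counterparts, which are continuous in $u_t$. The strong law for martingale differences now shows that every limit of the empirical measures of $(u_t)$ is invariant, hence equals $\nu_\lambda$. It also gives $t^{-1}\sum_{k<t}\ell_k\to\mathbb E_{\nu_\lambda}[\ell]$. □

The result extends to strictly increasing transformations of $f$, which leave the algorithm unchanged. From now on, $f$ is the quadratic. In dimension two, the invariant measure can be found for every population size.

**Theorem 2.3.** *Let $n=2$ and $\alpha=0$. Let $A=-\sum w_i\mathcal N_{i:\lambda}$, where the $\mathcal N_{i:\lambda}$ are standard Gaussian order statistics. Let $\tan\vartheta=\mathcal N/(A\sqrt{\mu_{\rm w}})$, where $\mathcal N$ is an independent standard Gaussian. Then*

$$\mathrm{CR}=\mathbb E\big[\mathbf 1_{A>0}\big(G(1)-G(|\sin\vartheta|)\big)\big],\qquad G(x)=\operatorname{arcosh}\max\Big(1,\frac{K+1}{K-1}x\Big).\tag{9}$$

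*For fixed $\lambda$, we have $\mathrm{CR}\sim2\,\mathbb P(A>0)/\sqrt K$ as $K\to\infty$. For fixed $K$ and $\lambda\to\infty$, the rate tends to the Chebyshev rate $G(1)=\ln\frac{\sqrt K+1}{\sqrt K-1}$.*

*Proof.* Let $\theta$ be the polar angle of $u$ in an eigenbasis. The unit vector $\hat d$ along $d$ has angle $\theta+\vartheta$, and $(A,\vartheta)$ is independent of $\theta$. By Eq. (6), $\theta$ either stays fixed or moves by $\vartheta+\pi/2$ modulo $\pi$. So $\nu_\lambda$ is uniform.

With $x=H^{-1}u$ and $A>0$, we have

$$\exp(-\ell)=\frac{\sqrt{ab}\,|\det(\hat d,x)|}{\|\hat d\|_H\|x\|_H},\qquad|\det(\hat d,x)|=\frac{b-a}{2ab}\Big|\sin(2\theta+\vartheta)+\frac{K+1}{K-1}\sin\vartheta\Big|.$$

The mean of $\ln|y+\sin\theta|$ over a period is $\operatorname{arcosh}\max(1,|y|)-\ln2$. The mean of $\ln(a\cos^2\theta+b\sin^2\theta)$ is $2\ln\frac{\sqrt a+\sqrt b}2$. Substitution gives Eq. (9). Both limits follow because $0\le G(|\sin\vartheta|)\le G(1)$, with $G(|\sin\vartheta|)=0$ when $|\sin\vartheta|\le\frac{K-1}{K+1}$. □

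### 2.1 Asymptotic Limit of the Mean Shift

Let $\Phi$ be the standard Gaussian distribution function, and set

$$m_k=\int_0^1W\,(-\Phi^{-1})^k\Big/\int_0^1W,\qquad k=1,2.$$

Then $m_1>0$, and $\sum w_i(-\mathcal N_{i:\lambda})^k\to m_k$ in $L^1$. Indeed, the rescaled weights converge in $L^2(0,1)$ and the empirical quantile function converges in $L^4$.

From here on, $\lambda\to\infty$ and $\alpha\mu_{\rm w}$ has a finite limit. We put

$$\delta^2=\frac1{m_1^2\mu_{\rm w}},\qquad\zeta=m_1(m_2-1)\lim\alpha\mu_{\rm w}.\tag{10}$$

A quantity is *negligible* if it is $O(\delta^k)$ for every $k$. We need three properties of the direction error, each uniform in $u$.

**(A1)** Outside an event of negligible probability, $A>0$ and $\|e\|\le\delta^{0.9}$. In the next two properties, $e$ is set to zero on that event.

**(A2)** $\mathbb E[e]=-\zeta\delta^2\|H^{-1}u\|\,P_uHu+o(\delta^2)$ and $\mathbb E[ee^\top]=\delta^2P_u+o(\delta^2)$.

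**(A3)** $e/\delta$ converges in law to $\mathcal N(0,P_u)$.

**Lemma 2.4.** *The ES satisfies (A1), (A2) and (A3).*

*Proof.* Write a sample as $U=Zu+\xi$ with $\xi\perp u$. It is ranked by

$$Y=Z+\tfrac\eta2\|U\|_H^2,\qquad\eta=\alpha\|H^{-1}u\|=O(1/\lambda).$$

Let $L=\ln\lambda$, and let $\tilde O$ hide powers of $L$. Condition every sample on $|Y|\le L$, $\|\xi\|\le L$ and $|Z|\le2L$. This discards a negligible event.

On this region, $Z\mapsto Y$ is invertible. By a change of variables, the density of $(Y,\xi)$ relative to the standard Gaussian density is proportional to

$$1+\eta\Big(\frac y2\|yu+\xi\|_H^2-ry-\langle Hu,\xi\rangle\Big)+\tilde O(\lambda^{-2}).$$

The part of the bracket that is odd in $\xi$ is $(y^2-1)\langle Hu,\xi\rangle$.

As usual for induced order statistics [4], we condition on all the $Y^i$. The $\xi^i$ are then independent and bounded by $L$. Their means are $\eta((Y^i)^2-1)P_uHu+\tilde O(\lambda^{-2})$, and their covariances are $P_u+\tilde O(\lambda^{-1})$.

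The variables $A$, $A_0=-\sum w_iY_{i:\lambda}$ and $-\sum w_iZ_{i:\lambda}$ differ by $\tilde O(\lambda^{-1})$. The last is a $\mu_{\rm w}^{-1/2}$-Lipschitz function of Gaussian variables, so $A_0\ge m_1/2$ outside a negligible event. Hoeffding's inequality gives $\|\sum w_i\xi^{\varphi(i)}\|=\tilde O(\lambda^{-1/2})$ outside a negligible event. This proves (A1) and

$$e=-A_0^{-1}\sum w_i\xi^{\varphi(i)}+\tilde O(\lambda^{-3/2}).$$

Since $A_0$ is a function of the $Y^i$, the conditional moments give $\mathbb E[e]=-\eta\frac{m_2-1}{m_1}P_uHu+o(\lambda^{-1})$ and the stated second moment. This is (A2). Lindeberg's theorem gives (A3), because $\max w_i=\tilde O(\lambda^{-1})$. □

Sections 3 and 4 use the ES only through (A1)–(A3) and the polynomial bound in Eq. (8). They therefore also apply, with $\zeta=0$, to steepest descent with Gaussian errors $e\sim\mathcal N(0,\delta^2P_u)$.

## 3 LOCALIZATION OF THE INVARIANT MEASURE

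Let $n\ge3$ and $N=\lceil\ln^4\lambda\rceil$. All statements are for large $\lambda$. When following at most $N$ iterations, we discard the negligible events in (A1).

Let $T$ be the map $u\mapsto u'$ with $e=0$. Akaike's identity [1], see also [12, Section 2.4], states that

$$D(Tu)=D(u)+\frac{\Delta(u)}{D(u)^2},\qquad\Delta=\sum_{h<k<l}\big(p_hp_kp_l(h-k)(h-l)(k-l)\big)^2,\tag{11}$$

where the sum is over distinct eigenvalues. By Eq. (7), $\|u'-Tu\|\le C\|e\|/\sqrt{D(u)}$. Treating $D(u)\le\delta^{0.6}$ separately, we get

$$D(u')\ge D(u)-C\delta^{0.6}.\tag{12}$$

Suppose that only $p_k$ and $p_l$ are nonzero. Then $T$ exchanges them, preserves $D$, and replaces $r$ by $\bar r=k+l-r$. Over two iterations, an infinitesimal coordinate with another eigenvalue $h$ is multiplied by

$$\frac{(r-h)(\bar r-h)}D=1+\frac{(h-k)(h-l)}D.\tag{13}$$

Define $\psi\in[0,\pi/2]$ by $\tan\psi=p_b/p_a$. When $p_a^2+p_b^2=1$, the value $D(u)$ agrees with $D(\psi)$ from Eq. (3).

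To follow $\psi$, let $\hat a,\hat b$ be the unit vectors along $\Pi_au,\Pi_bu$. Complete them to an orthonormal eigenbasis with vectors indexed by $j=2,\dots,n-1$, using fixed vectors for eigenvalues in $(a,b)$. Then $u_j=0$ whenever $h_j\in\{a,b\}$.

Let $d_P,v_P$ be the projections of $d,v$ on the plane of $\hat a,\hat b$, with polar angles $\psi_d$ and $-\chi$. We use these angles only where $\psi_d+\chi$ is close to $\pi/2$. There, $\langle v,d\rangle=0$ gives

$$\chi=\frac\pi2-\psi_d+\arcsin\frac{\sum_jv_jd_j}{\|v_P\|\|d_P\|},\qquad\tan^2\psi'=\frac{\|v_P\|^2\sin^2\chi+\sum_{h_j=b}v_j^2}{\|v_P\|^2\cos^2\chi+\sum_{h_j=a}v_j^2}.\tag{14}$$

Two kinds of events allow the chain to leave unstable states.

**Lemma 3.1.** *There is $s_0>0$ such that, for each $\varepsilon>0$, the following events have probability at least $c_\varepsilon>0$ from any state.*

*(i) A kick: given one or two orthonormal eigenvectors with coordinates $|u_j|\le s_0$, we have $\|e\|\le\varepsilon\delta$ and $|v_j|\ge|r-h_j||u_j|+c\varepsilon\delta$ for each of them.*

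*(ii) A quiet run: $\|e_t\|\le\varepsilon(t+1)\delta$ for all $t\le N$.*

*Proof.* By Eq. (7), $v_j=(r-h_j)u_j-h_je_j+O(s_0\|e\|)$. Let $y$ be a signed sum of the given eigenvectors. By (A3), $e/\delta$ lies in a small ball around $\varepsilon P_uy/2$ with probability bounded below. Choose the signs so that the first two terms of $v_j$ have the same sign. This gives (i).

For (ii), multiply conditional probabilities. Use (A3) for finitely many $t$, and the Chebyshev bound $1-C/(\varepsilon t)^2$ for the others. □

### 3.1 Three or More Distinct Eigenvalues

Here $c_*>0$. The closure of the set of stable zigzags is

$$\mathcal A=\{u:p_a^2+p_b^2=1,\ 2D(u)\ge c_*\}.$$

**Lemma 3.2.** *Let $\mathcal U\supset\mathcal A$ be open. There are $c,C$ such that, from every $u_0\notin\mathcal U$, with probability at least $c$, we have $D(u_t)\ge D(u_0)+c$ for some $t\le C\ln\lambda$.*

*Proof.* By compactness, it suffices to treat starting points near a fixed $\bar u\notin\mathcal A$. If $\bar u$ has at least three nonzero $p_h$, Eq. (11) gives the claim in one iteration. In the other two cases, we suppose that $D(u_t)\le D(\bar u)+c_0$ for a small constant $c_0$. We reach a contradiction within $C\ln\lambda$ iterations, on an event with probability bounded below.

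*Two nonzero components.* By Eqs. (11) and (12) and the bound on $\|u'-Tu\|$, both $\Delta(u_t)$ and $|D(u_t)-D(\bar u)|$ stay small. Only finitely many vectors $(p_h)$ have $\Delta=0$ and $D=D(\bar u)$. By continuity, $(p_h(u_t))$ therefore stays close to the two-cycle of $(p_h(\bar u))$.

Since $\bar u\notin\mathcal A$, some eigenvalue has a multiplier of modulus greater than one in Eq. (13). It is an extreme eigenvalue if $\{k,l\}\ne\{a,b\}$, and one with $c_j=c_*$ otherwise. A corresponding coordinate $x_t$ of $u_t$ obeys $x'=((\beta-h_j)x-h_je_j)/\|v\|$. Hence, for some $\Lambda>1$,

$$|x_{t+2}|\ge\Lambda|x_t|-C(\|e_t\|+\|e_{t+1}\|).$$

A kick gives $|x_1|\ge c\delta$. A subsequent quiet run with small $\varepsilon$ gives $|x_{2t+1}|\ge c\Lambda^t\delta/2$. This exceeds one within $C\ln\lambda$ iterations.

*One nonzero component.* Let $s\ge q$ be the second and third largest of the $p_h$. Since $D\asymp s^2$, we may assume $s_t\le s_0$ throughout. We may also decrease $s_0$, and the constants in the next two paragraphs do not depend on it.

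Consider an iteration with $\|e\|\le s_0s$. Let $k$ carry the largest component and $l$ the second largest. Eq. (7) gives $\|v\|\asymp s$ and

$$p_h'\ge(cp_h-C\|e\|)/s\qquad(h\ne k).\tag{15}$$

Thus $p_l'\ge c$, so $l$ carries the new largest component. Applying Eq. (15) to the third largest component and using $s'\le s_0$ gives $q\le Cs_0s$.

Next, $|\langle u',u\rangle|=|\langle u',e\rangle|\le s_0s$. The eigenspace of $l$ contributes a term of modulus at least $cs$ to $\langle u',u\rangle$. The eigenspaces other than those of $k$ and $l$ contribute $O(q)$. Therefore $p_k'\ge cs\ge cq/s_0$. With Eq. (15), this shows that $q'\ge2q$ whenever $\|e\|\le s_0q$.

Now apply a kick in two eigenspaces that do not carry the largest component. It gives $s_1\ge c\delta$. A second such kick, small enough that $\|e_1\|\le s_0s_1$, gives $q_2\ge c\delta$, because also $p_k'\ge cs_1$. During a subsequent quiet run with small $\varepsilon$, the value $q_t$ at least doubles in every iteration. This is again a contradiction. □

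**Lemma 3.3.** *For every open $\mathcal U\supset\mathcal A$, the mass $\nu_\lambda(\mathcal U^c)$ is negligible. Moreover, $R=1-p_a^2-p_b^2$ satisfies $\mathbb E_{\nu_\lambda}R\le C\delta^2$.*

*Proof.* Split the first $N$ iterations into blocks of length $C\ln\lambda$. While the chain avoids a given neighborhood of $\mathcal A$, each block raises $D$ by $c$ with conditional probability at least $c$. By Eq. (12), all decreases of $D$ sum to $o(1)$, so only boundedly many blocks can do so. The chain therefore enters that neighborhood before time $N$, except with negligible probability.

Suppose that at some time $R\le\varepsilon$ and $D\ge c_*/2-\varepsilon$. Then $D\ge c_*/2-2\varepsilon$ until time $N$. As long as $R$ is below a small fixed constant, $p_ap_b\ge c$, and Eq. (11) gives

$$D(Tu)\ge D(u)+cR.\tag{16}$$

Since $D$ is bounded, $\sum_tR_t\le C$ over this period.

Near $\mathcal A$, the two-step multipliers of the $p_h^2$ are Lipschitz functions of $(p_h^2)$. When $R=0$, they equal $(1-c_j/D)^2\le1+C\varepsilon$. Hence

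$$R_{t+1}\le CR_t+C\delta^{0.6},\qquad R_{t+2}\le(1+CR_t)R_t+C\varepsilon R_t+C\delta^{0.6}.$$

Grönwall's inequality and $\sum R_t\le C$ give $R_t\le C\varepsilon$. For small $\varepsilon$, the period thus lasts until time $N$, and $u_N\in\mathcal U$. Starting from $\nu_\lambda$ proves the first claim.

Near $\mathcal A$, the vector $u'$ is a smooth function of $e$. Taylor's formula, (A2) and Eq. (16) give $\mathbb E[D(u')\mid u]\ge D(u)+cR-C\delta^2$. Integrating against $\nu_\lambda$ proves the second claim. □

### 3.2 Two Distinct Eigenvalues

Now $R=0$ and $I=(0,\pi/2)$. We must exclude mass near the eigenspaces. Put $s=\min(\psi,\pi/2-\psi)$.

**Lemma 3.4.** *For every $k\ge1$, we have $\mathbb E_{\nu_\lambda}[\max(s,\delta^{0.6})^{-k}]\le C_k$. In particular, $\nu_\lambda(s\le\delta^{0.6})$ is negligible.*

*Proof.* Call the eigenspace nearer to $u$ *dominant*. Let $e^\perp$ be the part of $e$ in this eigenspace that is orthogonal to $\hat a$ and $\hat b$.

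For $\delta^{0.6}/2\le s\le s_0$, we have $\|v_P\|\asymp s$, $v_j=-h_je_j$ and $d_j=e_j$. By Eq. (14), the dominant eigenspace alternates, $|s'-s|\le C\|e\|/s=o(1)$, and

$$\frac{s'}s\ge1+\frac{\langle e,y\rangle}s-C\frac{\|e\|^2}{s^2}+c\min\Big(1,\frac{\|e^\perp\|^2}{s^4}\Big)\tag{17}$$

for a unit vector $y$ depending on $u$. If $e^\perp=0$, then also $s'=s(1+o(1))$. With (A2) and (A3), it follows that

$$\mathbb E[(s/s')^k\mid u]\le1+C_k\delta^2/s^2-c_k\,\iota\min(1,\delta^2/s^4).$$

Here $\iota=1$ if the dominant eigenspace has dimension at least two, and $\iota=0$ otherwise. Since $n\ge3$, one of two consecutive iterations has $\iota=1$. Its negative term dominates when $s$ is below a small constant $\bar s$ depending on $k$.

Let $\Psi=\max(s,\delta^{0.6})^{-k}$, smoothed near $\psi=\pi/4$. We have shown that $\mathbb E[\Psi''\mid u]\le(1-\delta^2)\Psi$ for $\delta^{0.6}\le s\le\bar s$. For $s>\bar s$, Taylor's formula gives $\mathbb E[\Psi''\mid u]\le\Psi+C_k\delta^2$.

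Finally, let $s<2\delta^{0.6}$, so that $\|v\|\le C(s+\delta)$ during a kick. If $\iota=1$, kick along the smaller component of $u$ and along a dominant eigenvector orthogonal to $u$. This gives $s'\ge c\delta/(s+\delta)\ge c\delta^{0.4}$. If $\iota=0$, kick along the smaller component only, which makes it at least $c$. Then either $s'\ge2\delta^{0.6}$, or the next iteration is in the case $\iota=1$.

In each case, using Eq. (17), we get $s''\ge\frac32\delta^{0.6}$ with probability bounded below. So $\mathbb E[\Psi''\mid u]\le(1-c)\Psi$ for $s<\delta^{0.6}$, where $\Psi$ is maximal.

Altogether, $\mathbb E[\Psi''\mid u]\le(1-\delta^2)\Psi+C_k\delta^2$. The discarded events do not affect this, since $\Psi$ is polynomially bounded. Integrating against $\nu_\lambda$ concludes the proof. □

## 4 ASYMPTOTIC LIMIT OF CONVERGENCE RATES

We now compute the motion along the zigzags. In this section, $D=D(\psi)$, $r=a\cos^2\psi+b\sin^2\psi$ and $\bar r=a+b-r$. Let $J$ be the set of indices with $a<h_j<b$, and let $J_0=\{2,\dots,n-1\}\setminus J$. A dot denotes a derivative in $\psi$.

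**Lemma 4.1.** *Let $\psi$ range over a compact subset of $(0,\pi/2)$, and let $R$ be small. Conditionally on $u$, up to errors $O(R^{3/2})+o(\delta^2)$, we have*

$$\mathbb E\,u_j'^2=\frac{(r-h_j)^2u_j^2+h_j^2\delta^2}D\quad(j\in J),\qquad\mathbb E(\psi''-\psi)^2=2\delta^2,\tag{18}$$

$$\mathbb E[\psi''-\psi]=\zeta\delta^2\dot V+\sum_{j\in J}\frac{(\bar r-h_j)\mathbb E\,u_j'^2-(r-h_j)u_j^2}{\sqrt D}+\delta^2\sum_{j\in J_0}\frac{h_j^2(\bar r-r)}{2D^{3/2}}.\tag{19}$$

*Proof.* Write $O_k$ for $O((\sqrt R+\delta^{0.9})^k)$. Terms $O_3$ are within the stated errors. By Eq. (7), $v_j=(r-h_j)u_j-h_je_j+O_2$, and both $\|v\|$ and $\|v_P\|$ equal $\sqrt D+O_1$. With (A2), this gives the first formula.

Let $e_\psi=\langle e,\cos\psi\,\hat b-\sin\psi\,\hat a\rangle$. Since $e\perp u$, the other planar coordinate of $e$ is $O_2$. Hence $\psi_d=\psi+e_\psi+O_3$. Expanding Eq. (14) gives $\psi'=\pi/2-\psi-e_\psi+Q+O_3$, where

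$$Q=\frac1{\sqrt D}\sum_jv_jd_j+\frac1{2D}\Big(\tan\psi\sum_{h_j=b}v_j^2-\cot\psi\sum_{h_j=a}v_j^2\Big).$$

Therefore $\psi''-\psi=e_\psi-e_\psi'+Q'-Q+O_3$, and (A2) gives the second formula.

For the mean, we have $\mathbb E[v_jd_j]=(r-h_j)u_j^2-h_j\delta^2$ within the stated errors. To leading order, the second iteration has the same $D$, with $r$ and $\psi$ replaced by $\bar r$ and $\pi/2-\psi$. The terms $h_j\delta^2$ thus cancel in $Q'-Q$. The rest gives the two sums in Eq. (19), because $\cot\psi-\tan\psi=(\bar r-r)/\sqrt D$.

Finally, put $g(\psi)=(a^{-2}\cos^2\psi+b^{-2}\sin^2\psi)^{1/2}$. By (A2), $\mathbb Ee_\psi=-\zeta\delta^2\sqrt D\,g(\psi)$ within the stated errors. Differentiating Eq. (5) gives $\dot V=-\sqrt D\,(g(\psi)-g(\pi/2-\psi))$, which accounts for the first term. □

**Theorem 4.2 (Asymptotic convergence rate).** *Let $n\ge3$. Let $f$ be $C^2$ and strongly convex, with minimizer $0$ and Hessian $H\ne aI_n$ there. Let $\lambda\to\infty$ with $\alpha\mu_{\rm w}$ converging to a finite limit, and define $\zeta$ by Eq. (10). Then the law of $\psi$ under $\nu_\lambda$ converges weakly to the density $\rho_\zeta$ of Eq. (4), and*

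$$\lim_{\lambda\to\infty}\mathrm{CR}=\mathrm{CR}^\infty(\zeta):=\frac12\int_I\ln\Big(1+\frac{ab}{D(\psi)}\Big)\rho_\zeta(\psi)\,d\psi .\tag{20}$$

*Proof.* By Theorem 2.2, we may work on the quadratic. By Lemma 3.3, $\mathbb E_{\nu_\lambda}R\le C\delta^2$, and $R$ exceeds any fixed constant with negligible probability. Hence $\mathbb E_{\nu_\lambda}R^{3/2}=o(\delta^2)$. This is trivial when there are two distinct eigenvalues. So the errors in Lemma 4.1 integrate to $o(\delta^2)$.

Pass to a subsequence along which the law of $\psi$ converges to a measure $\nu$. Assume also that, for each $j\in J$, the bounded measures $\delta^{-2}\mathbb E_{\nu_\lambda}[u_j^2;\psi\in\cdot\,]$ converge to a measure $M_j$.

*Intermediate coordinates.* Let $\phi$ be smooth. The expectation of $u_j^2\phi(\psi)$ is unchanged by two iterations. Applying Eq. (18) twice and using $(r-h_j)(\bar r-h_j)=D-c_j$ gives the identity of measures

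$$c_j(2D-c_j)\,M_j=h_j^2\big(D+(\bar r-h_j)^2\big)\,\nu.\tag{21}$$

By Lemma 3.3, $\nu$ is carried by the closure of $I$. Taking $c_j=c_*$ in Eq. (21) shows that it has no atom at the endpoints. With two distinct eigenvalues, Lemma 3.4 gives the same conclusion. Thus $\nu(I)=1$.

On $I$, Eq. (21) says that $M_j=\omega_j\nu$. By Eq. (18), the corresponding limit for $u_j'^2$ is $\bar\omega_j\nu$. Here

$$\omega_j=h_j^2\frac{D+(\bar r-h_j)^2}{c_j(2D-c_j)},\qquad\bar\omega_j=\frac{(r-h_j)^2\omega_j+h_j^2}D=h_j^2\frac{D+(r-h_j)^2}{c_j(2D-c_j)}.$$

Using $(r-h_j)(\bar r-h_j)=D-c_j$ again, together with $\dot D=2\sqrt D(\bar r-r)$, we obtain

$$\frac{(\bar r-h_j)\bar\omega_j-(r-h_j)\omega_j}{\sqrt D}=\frac{h_j^2(\bar r-r)}{\sqrt D\,(2D-c_j)}=\frac{\dot F_j}{F_j}.$$

For $j\in J_0$, the summand in Eq. (19) is also $\dot F_j/F_j$. The averaged drift, divided by $\delta^2$, is therefore $\dot\rho_\zeta/\rho_\zeta$.

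*The law of $\psi$.* Take a smooth $\phi$ whose derivative has compact support in $I$. The expectation of $\phi(\psi)$ is unchanged by two iterations. By Section 3, $\psi''-\psi$ is uniformly small outside a negligible event, so Lemma 4.1 applies wherever $\phi$ can change. Expanding to second order and dividing by $\delta^2$ gives

$$\int_I\Big(\ddot\phi+\frac{\dot\rho_\zeta}{\rho_\zeta}\dot\phi\Big)d\nu=0.$$

The function $\rho_\zeta\dot\phi$ is an arbitrary element of $C_c^\infty(I)$. So $\nu/\rho_\zeta$ has zero distributional derivative on the interval $I$, and $\nu=\rho_\zeta\,d\psi$. This identifies every subsequential limit.

*The rate.* When $R=0$ and $e=0$, we have $\beta\langle u,H^{-1}u\rangle=r\bar r/(ab)=1+D/(ab)$. Eq. (6) then gives $\ell=\gamma(\psi)$. By Eq. (8) and the Cauchy–Schwarz inequality, negligible events contribute $o(1)$ to $\mathbb E_{\nu_\lambda}[\ell]$.

With at least three distinct eigenvalues, $\ell$ is continuous near $\mathcal A\times\{e=0\}$, and Eq. (20) follows. With two, $\|v\|\asymp s$ gives $\ell\le C+\ln(1/s)$ for $s\ge\delta^{0.6}$. Lemma 3.4 then supplies the required uniform integrability. □

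### 4.1 Influence of the Step-Size and of the Spectrum

For $\lim\alpha\mu_{\rm w}>0$, the sign of $\zeta$ is the sign of $m_2-1$. The function $(\Phi^{-1})^2$ decreases on $(0,1/2)$ and has mean one there, so the standard weights give $m_2>1$. Equal weights give $m_2>1$, $m_2=1$ or $m_2<1$ according as the selected fraction is below, equal to or above one half.

**Corollary 4.3.** *The function $\mathrm{CR}^\infty$ is strictly increasing, with*

$$\mathrm{CR}^\infty(-\infty)=\ln\frac{K+1}{K-1},\qquad\mathrm{CR}^\infty(+\infty)=\frac12\ln\Big(1+\frac{2ab}{c_*}\Big).$$

*Let $\tilde h$ be the largest eigenvalue strictly below $b$. With the standard weights,*

$$\liminf_{\lambda\to\infty}\ \sup_{\alpha>0}\ \mathrm{CR}\ \ge\ \frac12\ln\frac{\tilde h+a}{\tilde h-a},$$

*whatever the value and multiplicity of $b$. The right side is infinite when $\tilde h=a$.*

*Proof.* The function $V$ is strictly convex in $\cos^2\psi$ and symmetric about $\pi/4$. So $V$ and $\gamma$ are both strictly decreasing functions of $D$. The derivative of $\mathrm{CR}^\infty$ is their covariance under $\rho_\zeta$, which is positive. As $\zeta\to-\infty$, the density concentrates at $D=(b-a)^2/4$. As $\zeta\to+\infty$, it concentrates at $D=c_*/2$. Finally, $c_*\le b(\tilde h-a)$. □

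When $c_*>0$, these two limits are the worst rate and the best stable rate of steepest descent. The ranking bias pushes the chain towards the stability boundary, where an intermediate coordinate pushes it back. This resembles the self-stabilization of gradient descent described in [6].

Without the bias, the two largest eigenvalues set the order of the rate.

**Corollary 4.4.** *For $K\ge2$, up to factors depending only on $n$,*

$$\mathrm{CR}^\infty(0)\asymp\frac{h_1}{\sqrt{h_{n-1}h_n}}.$$

*For fixed $a$, $b$ and $\zeta$, and any sequence of spectra with $n\to\infty$, we have $\mathrm{CR}^\infty(\zeta)\to\ln\frac{K+1}{K-1}$.*

*Proof.* Normalize $b=1$ and put $h=h_{n-1}$. Always $F_j\le e^{-h_j^2/(4D)}$, and $F_j\ge e^{-h_j^2/(2D)}$ when $D\ge3c_j/4$. Since $\max D\ge\max(c_*,1/16)$, the integral of $\prod F_j$ over $I$ is of order one.

For the lower bound with $h\le1/32$, integrate over $\{h\le D\le2h\}$. This set has measure at least $c\sqrt h$, and $\gamma\ge ca/h$ and $F_j\ge c$ on it. For $h>1/32$, use $\gamma\ge2a$.

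For the upper bound with $h\le2a$, use $\int\gamma\le C\sqrt a$. For $2a<h\le1/2$, we have $c_*\ge h/4$, so $\int_Ia/D\le Ca/\sqrt h$. For $h>1/2$, use $\gamma F_{n-1}\le(a/D)e^{-1/(16D)}\le Ca$.

Finally, $d\ln F_j/dD\ge a^2/(4D^2)$ for every $j$. So $\rho_\zeta$ tends to zero uniformly away from $\pi/4$ as $n\to\infty$, and $\gamma$ is integrable. □

As an example, take $n=3$ with eigenvalues $a$, $(a+b)/2$ and $b$, and let $K\to\infty$. Substituting $x=\cot2\psi$ gives

$$K\cdot\mathrm{CR}^\infty(0)\to2\int_{-1}^1\sqrt{1-x^2}\,dx\Big/\int_{-1}^1\frac{\sqrt{1-x^2}}{1+x^2}\,dx=1+\sqrt2 .$$

For the stable zigzags of steepest descent, this constant can be anywhere between $2$ and $4$.

## 5 SUMMARY AND DISCUSSION

We obtained the large-population convergence rate of the $(\mu/\mu,\lambda)$-ES with perfect line search in closed form. The rate cannot be found by first replacing the ES with steepest descent, because the limits $t\to\infty$ and $\lambda\to\infty$ do not commute. The same formula gives the rate of steepest descent under vanishing isotropic errors in its direction.

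Ill-conditioned functions show two effects that are absent on the sphere. First, with one dominant eigenvalue, noise alone makes the rate depend on the square root of that eigenvalue. In dimension two, this holds for every population size. Second, the step-size can change the rate by an unbounded factor, although the line search is perfect. On the cigar function ($h_2=\dots=h_n$, $n\ge3$), the limit rate is of order $1/K$ for $\alpha=0$. With the standard weights, it grows without bound as $\lim\alpha\mu_{\rm w}$ increases.

Theorem 4.2 fixes $H$, takes $\alpha=O(1/\lambda)$, and gives no explicit bound on the population size needed. Its rates are per iteration, so it does not show that large populations save function evaluations. As in the analysis of perfect line search in [9], the search is cost-free and the step-size uses the distance to the optimum. An exact rate for finite $\lambda$ and $n\ge3$, and the limit for fixed $\alpha>0$, remain open.

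## REFERENCES

[1] H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Annals of the Institute of Statistical Mathematics*, 11:1–16, 1959.

[2] Y. Akimoto, A. Auger, and N. Hansen. Quality gain analysis of the weighted recombination evolution strategy on general convex quadratic functions. *Theoretical Computer Science*, 832:42–67, 2020.

[3] H.-G. Beyer and A. Melkozerov. The dynamics of self-adaptive multirecombinant evolution strategies on the general ellipsoid model. *IEEE Transactions on Evolutionary Computation*, 18(5):764–778, 2014.

[4] P. K. Bhattacharya. Convergence of sample paths of normalized sums of induced order statistics. *Annals of Statistics*, 2(5):1034–1039, 1974.

[5] E. Collins-Woodfin, I. Seroussi, B. García Malaxechebarría, A. W. Mackenzie, E. Paquette, and C. Paquette. The high line: Exact risk and learning rate curves of stochastic adaptive learning rate algorithms. In *NeurIPS*, 2024.

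[6] A. Damian, E. Nichani, and J. D. Lee. Self-stabilization: The implicit bias of gradient descent at the edge of stability. In *ICLR*, 2023.

[7] E. de Klerk, F. Glineur, and A. B. Taylor. On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. *Optimization Letters*, 11:1185–1199, 2017.

[8] A. Gissler. Linear convergence of evolution strategies to local minima by coupling with quadratic models. *arXiv:2611.32263*, 2026.

[9] A. Gissler, A. Auger, and N. Hansen. Learning rate adaptation by line search in evolution strategies with recombination. In *GECCO '22*. ACM, 2022.

[10] G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Annals of Probability*, 19(4):1587–1628, 1991.

[11] D. Morinaga, K. Fukuchi, J. Sakuma, and Y. Akimoto. Convergence rate of the (1+1)-ES on locally strongly convex and Lipschitz smooth functions. *arXiv:2209.12467*, 2022.

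[12] L. Pronzato, H. P. Wynn, and A. A. Zhigljavsky. Asymptotic behaviour of a family of gradient algorithms in $\mathbb R^d$ and Hilbert spaces. *Mathematical Programming*, 107:409–438, 2006.

[13] S. U. Stich, C. L. Müller, and B. Gärtner. Optimization of convex functions with random pursuit. *SIAM Journal on Optimization*, 23(2):1284–1309, 2013.

[14] C. Touré, A. Auger, and N. Hansen. Global linear convergence of evolution strategies with recombination on scaling-invariant functions. *Journal of Global Optimization*, 86:163–203, 2023.

[15] T. Yu. The essential best and average rate of convergence of the exact line search gradient descent method. *arXiv:2305.09140*, 2023.
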